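\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\conv}{\textup{conv}}
\newcommand{\proofstart}{\noindent\textbf{Proof:} }
\newcommand{\proofend}{\mbox{}\nolinebreak\hfill$\square$\par\medbreak}

\begin{document}
\title{Split Rank of Two-Row Inequalities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the mixed integer set defined by two equations in two free integer variables and any number of non-negative continuous variables. Dey and Louveaux~\cite{DL} proved that a facet-defining inequality of this set has finite split rank exactly when its induced lattice-free set is not a triangle of type 1. We give a short, self-contained proof, by induction on the number of integer points at which the inequality is tight. The proof needs no classification of the facets and no convergence or polyhedrality theorem for split closures. It also covers rational valid inequalities that do not define facets.
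\end{abstract}

\section{Introduction}
Andersen et al.~\cite{ALWW} and Cornu\'ejols and Margot~\cite{CM} described the facets of the convex hull of
\begin{equation}\label{model}
P(R,f):=\{(x,s)\in\Z^2\times\R^k_+ \mid x=f+Rs\},
\end{equation}
where $f\in\Q^2\setminus\Z^2$ and $R=[r^1,\dots,r^k]\in\Q^{2\times k}$. This set relaxes two rows of a simplex tableau, and its non-trivial facets come from lattice-free splits, triangles and quadrilaterals. Cook et al.~\cite{CKS} showed that the inequality of one special triangle is never reached by repeated split cuts. Dey and Louveaux~\cite{DL} proved that there is no other exception. Their proof reduces the problem to at most four continuous variables and then treats each type of triangle and quadrilateral separately.

Two later results contain further proofs. Basu et al.~\cite{BCM} extended the characterization to any number of rows, for columns that positively span the space. They estimate how much certain splits lower a lifted cone, and they simulate Chv\'atal cuts by such splits on enlarged polytopes. Del Pia~\cite{DP} characterized finite rank for general polyhedra and general families of disjunctions. His work builds on Del Pia and Weismantel~\cite{DPW}, who show that the split closures of a rational polyhedron converge to its mixed integer hull (see also Owen and Mehrotra~\cite{OM} and Averkov~\cite{Av}).

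The purpose of this paper is to prove the theorem of Dey and Louveaux without this machinery. \emph{We show that, outside the exceptional case, an inequality that is tight at finitely many integer points follows by a single split from at most two inequalities that are tight at fewer points, and that an inequality that is tight nowhere has finite rank.} The first statement comes from a small perturbation and LP duality, and the second from an identity for the squared norm. Besides LP duality, the only results we quote are Pick's formula and, to know that facets are rational, Meyer's theorem.

Several of the ideas have earlier sources. The closest are \cite{DPW,DP}, from which we recall the plan of combining convergence with an induction over the tight faces of perturbed inequalities. We claim no novelty for this plan, and we have not compared the details with those two texts. Measuring the progress of a round of splits by a strictly convex function is an idea that Bhardwaj and Narayanan~\cite{BN} use for pure integer programs. Lemma~\ref{polygon} is a form of the classical description of lattice polygons without interior lattice points~\cite{Ar,Ra}, and Section~\ref{infinite} is a version of the argument of \cite{CKS}. All of these steps are proved in full below.

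Section~\ref{prelim} fixes the notation, and Section~\ref{main} states the theorem and outlines the proof. Section~\ref{points} describes the integer points of a lattice-free set, and Section~\ref{properties} gives three properties of split rank. Sections~\ref{finite} and~\ref{infinite} prove the two directions of the theorem.

\section{Preliminaries}\label{prelim}
Write $P:=P(R,f)$. As in \cite{DL}, $P$ is assumed non-empty and the columns of $R$ non-zero.

\subsection{Split Rank}
An affine function $\ell(x)=\pi^Tx-\pi_0$ is \emph{integral} if $\pi\in\Z^2$ and $\pi_0\in\Z$. Every integer point then satisfies the split disjunction $(\ell(x)\le0)\vee(\ell(x)\ge1)$.

\begin{definition}[Split closures and split rank]
Let $P^0:=\{(x,s)\in\R^2\times\R^k_+\mid x=f+Rs\}$ and
\[
P^{t+1}:=\bigcap_{\ell\textup{ integral}}\conv\{(x,s)\in P^t\mid \ell(x)\le0\textup{ or }\ell(x)\ge1\}.
\]
The split rank of an inequality is the least $t$ for which it holds on $P^t$. It is infinite if there is no such $t$.
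\end{definition}
The sets $P^t$ are convex, decrease with $t$, and contain $\conv(P)$.

\subsection{Valid Inequalities of $\conv(P(R,f))$}
We call a vector $\alpha\in\Q^k$ \emph{valid} if $\alpha^Ts\ge1$ on $P$, and we identify $\alpha$ with this inequality. The notation $\alpha>0$ means that all components are positive.

Let $e^i$ be the $i$th unit vector. Adding a suitable positive multiple of $(r^i,e^i)$ maps $P$ into itself. Hence a valid $\alpha$ is non-negative, and the projection of $\conv(P)$ on the $s$-space is full-dimensional. The mixed integer hull of a rational polyhedron is a rational polyhedron (Meyer~\cite{Me}). So every facet-defining inequality $\alpha^Ts\ge1$ has rational coefficients and is valid in the above sense.

\begin{definition}[Induced set and tight points]
For a valid $\alpha$, let
\[
L_\alpha:=\{f+Rs\mid s\ge0,\ \alpha^Ts\le1\},\qquad X_\alpha:=L_\alpha\cap\Z^2 .
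\]
\end{definition}
Thus $L_\alpha=\conv(\{f\}\cup\{f+r^i/\alpha_i\mid\alpha_i>0\})+\textup{cone}\{r^i\mid\alpha_i=0\}$, which is the induced lattice-free set of \cite{DL}. Here \emph{lattice-free} means that no integer point is interior. Indeed, if $p$ is interior to $L_\alpha$, then $f+\lambda(p-f)\in L_\alpha$ for some $\lambda>1$. So $p=f+Rs$ with $s\ge0$ and $\alpha^Ts<1$, and $p$ is not integer. Validity also gives
\[
X_\alpha=\{x\mid (x,s)\in P\text{ and }\alpha^Ts=1\text{ for some }s\},
\]
and we call the elements of $X_\alpha$ the \emph{tight points} of $\alpha$.

A \emph{triangle of type $T^1$} is a lattice-free triangle whose vertices are integer and whose sides each have exactly one integer point in their relative interior. That point is necessarily the midpoint of the side.

\begin{observation}[Gap]\label{gap}
Let $\alpha>0$ be valid. Then $X_\alpha$ is finite, and there is $\rho>1$ such that the polytope $\{f+Rs\mid s\ge0,\ \alpha^Ts\le\rho\}$ has no integer point outside $X_\alpha$.
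\end{observation}
This holds because the polytope is $f+\rho(L_\alpha-f)$, and the compact set $L_\alpha$ is at positive distance from $\Z^2\setminus L_\alpha$.

\section{Main Result}\label{main}
\begin{theorem}[Dey and Louveaux~\cite{DL}]\label{thm}
Let $\alpha^Ts\ge1$ be a non-trivial facet-defining inequality for $\conv(P(R,f))$ or, more generally, let $\alpha\in\Q^k$ be valid. Then $\alpha$ has finite split rank if and only if $L_\alpha$ is not a triangle of type $T^1$.
\end{theorem}
The steps of the proof are as follows.

\medskip\noindent$\Leftarrow$ If a coefficient is zero, then $\alpha$ is a split cut (Proposition~\ref{zero}). Otherwise we use induction on $|X_\alpha|$.
\begin{enumerate}
\item \emph{No tight points (Proposition~\ref{empty}):} If $X_\alpha=\emptyset$, then the rank is finite.
\item \emph{Removing tight points (Lemma~\ref{tilt}):} If $\ell\ge0$ on $X_\alpha$, then the inequality $\alpha^Ts+\epsilon\ell(x)\ge1$ is valid for small $\epsilon>0$. It is tight only where $\ell=0$, and it implies $\alpha$ where $\ell\le0$.
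\item \emph{Choosing the disjunction (Proposition~\ref{induction}):} Lemma~\ref{polygon} leads to a split on each side of which $\alpha$ either follows from such an inequality or holds already.
\end{enumerate}
$\Rightarrow$ If $L_\alpha$ is of type $T^1$, we exhibit in every $P^t$ a point that violates $\alpha$ (Proposition~\ref{t1}).

\section{Analyzing the Integer Points of $L_\alpha$}\label{points}
\begin{lemma}[Two cases]\label{polygon}
Let $L\subseteq\R^2$ be a compact lattice-free convex set that is not a triangle of type $T^1$, and let $X:=L\cap\Z^2\neq\emptyset$. Then
\begin{enumerate}[(a)]
\item some point of $X$ lies in the relative interior of $\conv(X)$, or
\item $\ell(X)=\{0,1\}$ for some integral $\ell$.
\end{enumerate}
\end{lemma}
\proofstart If $X$ is collinear, then (a) holds unless $|X|=2$. In that case the difference of the two points has coprime coordinates, which gives (b).

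Otherwise choose a side of the polygon $M:=\conv(X)$ with the most integer points. After an integral translation and a unimodular transformation, this side joins $(0,0)$ to $(n,0)$ with $n\ge1$, and $x_2\ge0$ on $M$. Let $h$ be the maximum of $x_2$ on $M$, and let $T$ be the triangle spanned by the chosen side and a vertex of $M$ at height $h$. If $h=1$, then (b) holds with $\ell(x)=x_2$. We show that $h\ge2$ is impossible.

If $n=1$, then every integer point of $M$ is a vertex of $M$, so the only integer points of $T$ are its vertices. By Pick's formula $T$ has area $1/2$, that is, $h=1$.

If $n\ge2$ and $h\ge2$, then the line $x_2=1$ meets the interior of $T$ in an open interval of length $n(1-1/h)\ge1$. This interval contains no integer point, so $n=h=2$ and its endpoints are integer. Thus $T$ is of type $T^1$. A point of $L\setminus T$ would lie strictly beyond a side of $T$, and the integer midpoint of that side would be interior to $L$. Hence $L=T$, a contradiction.\proofend

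\section{Properties of Split Rank}\label{properties}
\subsection{Two Classes of Inequalities of Finite Rank}
\begin{proposition}[Zero coefficient]\label{zero}
If $\alpha$ is valid and $\alpha_i=0$ for some $i$, then $\alpha$ holds on $P^1$.
\end{proposition}
\proofstart Let $\pi\in\Z^2$ be orthogonal to $r^i$ and have coprime coordinates. Put $\ell(x):=\pi^Tx-\lfloor\pi^Tf\rfloor$. If $(x,s)\in P^0$ and $\ell(x)\in\Z$, then $x+\mu r^i\in\Z^2$ for some $\mu\ge0$. So $(x+\mu r^i,s+\mu e^i)\in P$, and therefore $\alpha^Ts\ge1$.

Now let $(x,s)\in P^0$ satisfy $\ell(x)\le0$ or $\ell(x)\ge1$. As $0\le\ell(f)<1$, there is $\theta\in[0,1]$ with $\ell(f+\theta Rs)\in\{0,1\}$. Hence $\alpha^Ts\ge\alpha^T(\theta s)\ge1$.\proofend

\begin{proposition}[No tight points]\label{empty}
If $\alpha>0$ is valid and $X_\alpha=\emptyset$, then $\alpha$ has finite split rank.
\end{proposition}
\proofstart Take $\rho$ from Observation~\ref{gap}. The polytope defined there is compact and has no integer point. So there is $d\in(0,1/2]$ such that, whenever $(x,s)\in P^0$ and $\alpha^Ts\le\rho$, some coordinate of $x$ has fractional part in $[d,1-d]$. The set $K:=\{(x,s)\in P^0\mid\alpha^Ts\le\rho/d\}$ is bounded. Choose $\delta>0$ with $\delta\|x\|^2\le\rho-1$ on $K$, and define
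\[
\Phi(x,s):=\alpha^Ts-\delta\|x\|^2,\qquad \mu_t:=\inf\{\Phi(y)\mid y\in P^t\cap K\}.
\]

\noindent Claim: $\mu_{t+1}\ge\min\{1,\ \mu_t+\delta d^2\}$. Let $y=(x,s)\in P^{t+1}\cap K$. If $\alpha^Ts\ge\rho$, then $\Phi(y)\ge1$. Otherwise some coordinate is $x_j=n+\lambda$ with $n\in\Z$ and $\lambda\in[d,1-d]$. By the definition of $P^{t+1}$, the point $y$ lies on a segment in $P^t$ that joins the two sides of $(x_j\le n)\vee(x_j\ge n+1)$. Shortening the segment, we get points $y'=(x',s')$ and $y''=(x'',s'')$ of $P^t$ with
\[
y=\lambda y'+(1-\lambda)y'',\qquad x'_j=n+1,\qquad x''_j=n .
\]
Both weights are at least $d$, and $\alpha^Ts',\alpha^Ts''\ge0$, so $y',y''\in K$. Therefore
\[
\Phi(y)=\lambda\Phi(y')+(1-\lambda)\Phi(y'')+\delta\lambda(1-\lambda)\|x'-x''\|^2\ \ge\ \mu_t+\delta d^2 ,
\]
which proves the claim.

Since $\mu_0\ge1-\rho$, the claim gives $\mu_t\ge1$ for $t=\lceil\rho/(\delta d^2)\rceil$. Then $\alpha^Ts\ge\Phi(x,s)\ge1$ on $P^t\cap K$, while $\alpha^Ts>\rho/d>1$ on $P^t\setminus K$.\proofend

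\subsection{Tilting an Inequality}
\begin{lemma}[Tilting]\label{tilt}
Let $\alpha>0$ be valid, and let $\ell$ be integral with $\ell\ge0$ on $X_\alpha$. Then there is a valid $\beta>0$ such that
\begin{enumerate}[(i)]
\item $X_\beta=\{x\in X_\alpha\mid\ell(x)=0\}$,
\item every $(x,s)\in P^0$ with $\beta^Ts\ge1$ and $\ell(x)\le0$ satisfies $\alpha^Ts\ge1$.
\end{enumerate}
\end{lemma}
\proofstart On $P^0$ we have $\ell(x)=\ell(f)+\pi^TRs$. Since $\alpha>0$ and $\alpha^Ts\ge1$ on $P$, there is a constant $C$ with $|\ell(x)|\le C\alpha^Ts$ on $P$. Take $\rho$ from Observation~\ref{gap}, and choose a rational $\epsilon>0$ so small that
\[
(1-\epsilon C)\rho>1,\qquad 1-\epsilon\ell(f)>0,\qquad \beta:=\frac{\alpha+\epsilon R^T\pi}{1-\epsilon\ell(f)}>0 .
\]
For $(x,s)\in P^0$,
\begin{equation}\label{identity}
(1-\epsilon\ell(f))\,(\beta^Ts-1)=(\alpha^Ts-1)+\epsilon\ell(x),
\end{equation}
which gives (ii). Now let $(x,s)\in P$. If $x\notin X_\alpha$, then $\alpha^Ts>\rho$, so the right-hand side of (\ref{identity}) is at least $(1-\epsilon C)\alpha^Ts-1>0$. If $x\in X_\alpha$, then both of its terms are non-negative, and it vanishes exactly when $\alpha^Ts=1$ and $\ell(x)=0$. Hence $\beta$ is valid and (i) holds.\proofend

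\section{Induced Sets Not of Type $T^1$}\label{finite}
\begin{proposition}\label{induction}
If $\alpha>0$ is valid and $L_\alpha$ is not a triangle of type $T^1$, then $\alpha$ has finite split rank.
\end{proposition}
\proofstart We use induction on $|X_\alpha|$. Proposition~\ref{empty} covers $X_\alpha=\emptyset$. Otherwise apply Lemma~\ref{polygon} to $L_\alpha$.

\medskip\noindent\emph{Case (a): $p\in X_\alpha$ lies in the relative interior of $\conv(X_\alpha)$.} Since $p$ is tight,
\begin{equation}\label{lp}
\min\{\alpha^Ts\mid Rs=p-f,\ s\ge0\}=1 .
\end{equation}
By LP duality there is $u\in\Q^2$ with $R^Tu\le\alpha$ and $u^T(p-f)=1$. Thus
\begin{equation}\label{dual}
\alpha^Ts\ \ge\ u^T(x-f)\ =\ 1+u^T(x-p)\qquad\text{for all }(x,s)\in P^0 .
\end{equation}
In particular $u^T(x-p)\le0$ on $X_\alpha$. As $p$ is in the relative interior of $\conv(X_\alpha)$, equality holds on all of $X_\alpha$. Choose a positive integer $N$ with $Nu\in\Z^2$, and let
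\[
\ell(x):=1+Nu^T(x-p).
\]
This function is integral and equals $1$ on $X_\alpha$. Lemma~\ref{tilt} gives a valid $\beta>0$ with $X_\beta=\emptyset$, and $\beta$ holds on some $P^t$ by Proposition~\ref{empty}. On $P^t$, the inequality $\alpha$ holds where $\ell(x)\le0$ by Lemma~\ref{tilt}(ii), and where $\ell(x)\ge1$ by (\ref{dual}). Hence it holds on $P^{t+1}$.

\medskip\noindent\emph{Case (b): $\ell(X_\alpha)=\{0,1\}$ with $\ell$ integral.} Apply Lemma~\ref{tilt} to $\ell$ and to $1-\ell$, and call the results $\beta$ and $\beta'$. Each of $X_\beta$ and $X_{\beta'}$ is a proper subset of $X_\alpha$ and lies on a line, so neither $L_\beta$ nor $L_{\beta'}$ is of type $T^1$. By induction, $\beta$ and $\beta'$ both hold on some $P^t$. By Lemma~\ref{tilt}(ii), $\alpha$ holds on $P^t$ where $\ell(x)\le0$ and where $\ell(x)\ge1$. Hence it holds on $P^{t+1}$.\proofend

Propositions~\ref{zero} and~\ref{induction} prove the `if' part of Theorem~\ref{thm}. We add two remarks, which are not needed for the theorem.

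First, the proof describes a derivation of $\alpha$. The recursion has depth at most three: a non-collinear $X_\alpha$ leads to collinear sets, a pair leads to single points, and every other non-empty collinear set leads to the empty set. So $\alpha$ follows in three rounds from at most four inequalities without tight points. Each of these is obtained in $\lceil\rho/(\delta d^2)\rceil$ rounds, with its own constants, from disjunctions on $x_1$ and $x_2$ alone.

Second, the induction works for any number of rows once Lemma~\ref{polygon} is replaced by a hypothesis. Suppose that every non-empty face of $\conv(X_\alpha)$ either has a relative interior point $p$ satisfying (\ref{lp}), or has its integer points mapped onto $\{0,1\}$ by an integral function. Tilting passes to a face on which $\ell=0$, so by (\ref{identity}) it preserves the hypothesis. Case (a) does not need $p$ to be integer, because $u^Tp=u^Tx$ for $x\in X_\alpha$. Hence a valid $\alpha>0$ with this property has finite rank. When $f$ is interior to $L_\alpha$, (\ref{lp}) holds at every boundary point of $L_\alpha$, and we recover the sufficiency of the 2-hyperplane property in \cite[Theorem 1.1]{BCM}.

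\section{Triangles of Type $T^1$}\label{infinite}
\begin{proposition}[Cook et al.~\cite{CKS}]\label{t1}
If $\alpha$ is valid and $L_\alpha$ is a triangle of type $T^1$, then $\alpha$ has infinite split rank.
\end{proposition}
\proofstart Let $v^1,v^2,v^3$ be the vertices of $L_\alpha$ and $c$ its centroid. Choose $(v^i,s^i)\in P$ with $\alpha^Ts^i=1$. Let $y:\R^2\times\R\to\R^2\times\R^k$ be the affine map with $y(v^i,0)=(v^i,s^i)$ for $i=1,2,3$ and $y(f,1)=(f,0)$. The point $y(x,z)$ has $x$-component $x$ and satisfies $\alpha^Ts=1-z$, since this is true at the four defining points. Moreover, $y(x,0)\in\conv(P)\subseteq P^t$ for all $x\in L_\alpha$ and all $t$.

As $c$ is interior to $L_\alpha$, we can write $c=z_0f+(1-z_0)x$ with $x\in L_\alpha$ and $0<z_0<1$. Thus $y(c,z_0)\in P^0$.

\medskip\noindent Claim: If $y(c,z)\in P^t$, then $y(c,z/2)\in P^{t+1}$. Let $m^i\in\Z^2$ be the midpoint of the side opposite to $v^i$, and let $q^i$ be the average of the two points $m^j$ with $j\ne i$. Then
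\[
q^i=\tfrac34c+\tfrac14v^i,\qquad c=\tfrac23q^i+\tfrac13m^i .
\]
The first identity gives $y(q^i,3z/4)\in P^t$. Let $\ell$ be integral. The three numbers $\ell(q^i)$ lie in $\frac12\Z$ and have the integer sum $\sum_i\ell(m^i)$, so $\ell(q^i)\in\Z$ for some $i$. For this $i$, both $y(q^i,3z/4)$ and $y(m^i,0)$ are points of $P^t$ that satisfy the disjunction of $\ell$. By the second identity, $y(c,z/2)$ is a convex combination of them. Since $\ell$ was arbitrary, the claim follows.

\medskip
Hence $P^t$ contains $y(c,2^{-t}z_0)$ for every $t$, and at this point $\alpha^Ts=1-2^{-t}z_0<1$.\proofend

This proves the `only if' part and completes the proof of Theorem~\ref{thm}.

\end{document}
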